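\documentclass[prx,onecolumn,notitlepage]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\dya}[1]{\ket{#1}\!\bra{#1}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\Tr}{{\rm Tr}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\thv}{\boldsymbol{\theta}}
\newcommand{\SC}{\mathcal{S}}
\newcommand{\GC}{\mathcal{G}}
\newcommand{\ad}{^\dagger}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{Training Local Cost Functions to Fixed Accuracy at Any Depth\\ in One-Dimensional Parametrized Quantum Circuits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Local cost functions protect shallow parametrized quantum circuits from barren plateaus. However, a large initial gradient does not guarantee a good solution, and the protection fades with depth. Here we analyze the entire training process for a one-dimensional alternating layered ansatz of Pauli rotations, with $n$ qubits, any number $L$ of layers, any input state, and any local cost normalized per site. The optimizer is gradient descent with weight decay and Gaussian noise, started from small random angles. We prove that, at a suitable noise level, the expected cost exceeds the global minimum of the weight-decayed objective by at most a prescribed constant, except during a set of times whose total length is bounded independently of both $n$ and $L$. With finite steps and shots, $\poly(n,L)$ circuit runs suffice. The prefactor is exponential in a power of the inverse accuracy and inverse decay strength. For universal blocks and all depths above a constant, training therefore reaches, to any fixed accuracy, the ground-state energy density of every chain with bounded nearest-neighbor interactions. It also produces autoencoders with small local cost for stationary ergodic sources, at rates above the entropy. Our main tool is a Lieb--Robinson-type inequality that bounds the mean width of the light cones, for arbitrarily correlated angles, by a relative entropy per site.
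\end{abstract}

\maketitle

\section*{INTRODUCTION}

A variational quantum algorithm (VQA) adjusts the angles $\thv$ of a circuit $V(\thv)$ in order to minimize a cost $C(\thv)$. The basic theoretical question about this method is whether the minimization succeeds for large circuits. The first known obstruction was the barren plateau: for deep random circuits, the gradient is exponentially small in the number $n$ of qubits~\cite{mcclean}.

Cerezo, Sone, Volkoff, Cincio and Coles~\cite{cerezo} showed that this obstruction depends on the cost. For the alternating layered ansatz, global costs have barren plateaus even at small depth, whereas local costs can retain inverse-polynomial gradients up to depth $O(\log n)$. They used the word ``trainable'' for the latter property. They closed by asking which features of an ansatz could carry trainability to polynomial depth, and by pointing out that the available mitigation strategies had no generic guarantees.

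It has since become clear that a gradient bound is far from a training guarantee. Shallow circuits with local costs can have a great many poor local minima~\cite{anschuetz,huang}, brickwork circuits are seen to get stuck in numerical experiments~\cite{zhangmps}, and training is NP-hard in general~\cite{bittel}. Small initial angles can restore large gradients in deep circuits~\cite{zhanggauss,park}, but these bounds do not say where training ends. Known convergence theorems need additional structure, such as a number of parameters that scales with the (effective) Hilbert-space dimension~\cite{you}, local surjectivity of the ansatz~\cite{wiedmann}, a constant number of parameters~\cite{sakos}, or a kernel regime for supervised learning, in some cases with guiding states~\cite{girardi,nguyen}. General bounds for noisy gradient descent on nonconvex functions are exponential in the number of parameters~\cite{raginsky}.

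In this work we prove a global convergence theorem for the one-dimensional alternating layered ansatz that is uniform in the size and the depth of the circuit. We use a standard optimizer, namely gradient descent with weight decay and Gaussian noise, applied to all the angles at once. For every input state and every local cost, it matches the global minimum of the weight-decayed objective, up to any fixed error per site. The training time does not depend on $n$ or on the number of layers $L$. We assume nothing about local minima, spectral gaps or warm starts. For a global cost the same optimizer fails. Thus the dichotomy of Ref.~\cite{cerezo} governs the outcome of training, and with weight decay it extends to every depth. We know of no earlier guarantee of this kind for deep circuits.

The proof starts from an idea of Holley and of Holley and Stroock~\cite{holley,holleystroock}, which has recently been developed under the name of local stationarity~\cite{liu}. A stochastic dynamics can dissipate only a bounded amount of free energy per site, so it is usually close to local equilibrium. (See Ref.~\cite{tsipory} for a second-law argument for classical deep networks.) Used directly, this idea gives constants that grow exponentially with the range of the interactions, which here is of order $L$.

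Our second result removes this dependence. Lieb--Robinson bounds~\cite{lr} for circuits with \emph{independent} small random gates were proved by Chen~\cite{chen}. Training destroys independence, since it correlates the angles throughout the circuit. We prove a light-cone bound that holds for every distribution of the angles and involves only its relative entropy with respect to the initialization. This is exactly the quantity that noisy training keeps under control.

\section*{RESULTS}

\subsection*{Warm-up example}

To see where the difficulty lies, suppose that the angles of an $L$-layer circuit on a line are independent Gaussians of variance $\sigma^2=\tau/L$, with $\tau\le1$. Their random signs cancel, and a local observable spreads over only a few qubits. One might hope that any optimizer that keeps the angles this small preserves this locality.

It does not. A swap gate is, up to a phase, a product of three rotations by $\pi/2$, generated by $XX$, $YY$ and $ZZ$. Take $r$ layers of swaps and spread each of them over $L/r$ layers of the ansatz. The resulting circuit moves qubits by $r$ sites, using angles of order $r/L$. Hence $r$ can be of order $\sqrt{\tau L}$ while no angle exceeds $\sigma$.

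Relative entropy does detect this circuit. Recentering the Gaussian at these angles costs a relative entropy $|\thv|^2/2\sigma^2$, which is of order $r^2/\tau$ per qubit, whatever the value of $L$. This suggests that a bounded entropy budget per qubit forces bounded light cones on average. Theorem~\ref{thm2} below proves this for all distributions.

\subsection*{General framework}

We consider a chain of $\xi+1$ sites with $m/2$ qubits each, so that $n=(\xi+1)m/2$. Bond $v\in\{1,\ldots,\xi\}$ consists of sites $v$ and $v+1$. A block is a product of $\zeta$ rotations $e^{-i\theta P/2}$, where each $P$ is a Pauli string on the $m$ qubits of a bond and each rotation has its own angle. The Alternating Layered Ansatz $V(\thv)$ has $L$ layers. Odd layers apply a block to every odd bond, and even layers apply a block to every even bond. The number of angles is $N\le\zeta L\xi$. Throughout, $K$ denotes positive constants that depend only on $m$ and $\zeta$ and may change from line to line.

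The Pauli strings may differ from block to block. We call the ansatz \emph{homogeneous} if all blocks use the same list $P_1,\ldots,P_\zeta$. We call it \emph{universal} if, in addition, $iP_1,\ldots,iP_\zeta$ generate the Lie algebra $\mathfrak{su}(2^m)$.

A local cost function has the form
\begin{equation}\label{eq:cost}
C(\thv)=\Tr[O\,V(\thv)\rho V(\thv)\ad]\,,\qquad O=\frac1\xi\sum_{j=1}^{\xi}O_j\,,\qquad 0\le O_j\le\openone\,,
\end{equation}
where $O_j$ acts on bond $j$ and $\rho$ is an arbitrary $n$-qubit state. After a shift and a rescaling, this covers the energy density of any chain with bounded nearest-neighbor interactions. It also covers the local costs $C_{\rm L}$ and $C'_{\rm L}$ of Ref.~\cite{cerezo}, the latter with the same number of trash qubits at each site. Indeed, let $\Pi_j$ be the fraction of the qubits (or of the trash qubits) of site $j$ that are in the state $\ket1$. Then $O_j=(1-\frac{j}{\xi+1})\Pi_j+\frac{j}{\xi+1}\Pi_{j+1}$ gives $O=\frac1{\xi+1}\sum_j\Pi_j$.

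For a decay strength $\kappa\in(0,1]$, we define the weight-decayed objective and its global minimum by
\begin{equation}\label{eq:J}
J(\thv)=C(\thv)+\frac{\kappa L}{\xi}|\thv|^2\,,\qquad J^*=\min_{\thv\in\mathbb R^N}J(\thv)\,.
\end{equation}
The factor $L$ makes the penalty insensitive to spreading the same gates over more layers. Given an accuracy $\epsilon\in(0,\frac12]$, we train by noisy gradient descent on $J$, that is, by the Langevin dynamics
\begin{equation}\label{eq:sde}
d\thv_t=-\big(\thv_t+\alpha\nabla C(\thv_t)\big)dt+\sqrt2\,\sigma\,d\boldsymbol w_t\,,\qquad
\alpha=\frac{\xi}{2\kappa L}\,,\qquad \sigma^2=\frac{\kappa\epsilon}{2L}\,.
\end{equation}
Here $\boldsymbol w_t$ is a standard Brownian motion, and time is measured in units of the decay time of the weights. We write $\gamma$ for the distribution of $N$ independent centered Gaussian angles of variance $\sigma^2$, $\mu_t$ for the distribution of $\thv_t$, and $\avg{\cdot}_\mu$ for an average over $\mu$. The relative entropy is $H(\mu|\gamma)=\avg{\ln(d\mu/d\gamma)}_\mu$.

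\subsection*{Main results}

We now state our theorems and their corollaries. Complete proofs are in the Methods.

\begin{theorem}\label{thm1}
Let $C$ be a local cost of the form~\eqref{eq:cost} for the one-dimensional Alternating Layered Ansatz, with any $n$, $L$ and $\rho$. Run the dynamics~\eqref{eq:sde} from $\mu_0=\gamma$, or from any $\mu_0$ with $H(\mu_0|\gamma)\le\xi$. Then
\begin{equation}\label{eq:main}
\avg{C}_{\mu_t}\le J^*+K\epsilon
\end{equation}
for all $t\ge0$ outside a set of Lebesgue measure at most
\begin{equation}\label{eq:T0}
T_0=\exp\big[K(\kappa\epsilon)^{-10}\big]\,.
\end{equation}
\end{theorem}

Let us make two remarks. First, $J^*$ is a minimum over all parameters of the $L$-layer circuit, and $T_0$ depends on neither $n$ nor $L$. Second, one may start from uniformly random angles in $[-\pi,\pi]$, where a deep circuit typically has a barren plateau. Running~\eqref{eq:sde} with $\alpha=0$ for a time $K\ln(L/\kappa\epsilon)$ then produces an admissible $\mu_0$.

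On a device, one uses the iteration
\begin{equation}\label{eq:sgd}
\thv^{k+1}=(1-\delta)\thv^k-\delta\alpha\,\boldsymbol g^k+\sqrt{2\delta}\,\sigma\boldsymbol\chi^k\,,\qquad \thv^0\sim\gamma\,,
\end{equation}
where the $\boldsymbol\chi^k$ are independent standard Gaussian vectors. The vector $\boldsymbol g^k$ is the parameter-shift estimate of $\nabla C(\thv^k)$, with $S$ shots per shifted circuit. Each shot measures a uniformly chosen $O_j$.

\begin{corollary}\label{cor1}
In the setting of Theorem~\ref{thm1}, one can choose $\delta$, $S$ and the number of iterations, as functions of $n,L,m,\zeta,\kappa,\epsilon$ only, so that a uniformly chosen iterate of~\eqref{eq:sgd} has expected cost at most $J^*+K\epsilon$. The total number of circuit runs is at most $\poly(n,L)\exp[K(\kappa\epsilon)^{-10}]$, with a polynomial of universal degree.
\end{corollary}

The next corollary removes the penalty from the benchmark. Let $C^*_\ell$ be the global minimum of $C$ over the ansatz with $\ell$ layers and unrestricted angles.

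\begin{corollary}\label{cor2}
Suppose that the ansatz is homogeneous, that $L\ge\ell$, and that $\kappa=\epsilon/\ell^2$. Then Theorem~\ref{thm1} and Corollary~\ref{cor1} hold with $C^*_\ell$ in place of $J^*$, and $T_0=\exp[K(\ell/\epsilon)^{20}]$.
\end{corollary}

Hence, if a shallow solution exists, no amount of excess depth prevents the optimizer from matching it. For $L\in O(\poly(n))$, the number of circuit runs is polynomial whenever $\ell/\epsilon\in O((\log n)^{1/20})$.

The locality of the cost is essential. This follows from an averaging argument of the kind used for unstructured search.

\begin{proposition}\label{prop1}
Let $C_{\rm G}=1-|\bra{\boldsymbol0}V(\thv)\ket{\boldsymbol z}|^2$, where $\boldsymbol z$ is a uniformly random bit string. Run the dynamics~\eqref{eq:sde} on $C_{\rm G}$ from $\gamma$, with any depth and any values of $\alpha,\sigma>0$. The cost at time $t$, averaged over $\boldsymbol z$ and over the dynamics, is at least
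\begin{equation}
1-2^{-n}-\frac{\alpha}{\sigma}\sqrt{Nt\,2^{-n}}\,.
\end{equation}
\end{proposition}

For these same inputs, the local cost $C_{\rm L}$ has $C_2^*=0$ if a homogeneous block contains an $X$ rotation on each qubit. By Corollary~\ref{cor2}, it is trained to any fixed accuracy in constant time.

Our second theorem concerns light cones. Each layer consists of $\zeta$ \emph{rounds}, and a round applies one rotation to every bond of a given parity. For $0\le a\le\zeta L$, let $O_j(a)$ be the Heisenberg evolution of $O_j$ through the last $a$ rounds of the circuit. Let $O_j^r(a)$ be the same operator after deleting all gates on bonds $v$ with $|v-j|>r$, and set $O^r_j(a)=0$ for $r<0$. We define the \emph{influence} of bond $v$ as
\begin{equation}\label{eq:D}
D_v(\thv)=\sum_{j=1}^{\xi}\max_a\big\|O_j(a)-O_j^{|j-v|-2}(a)\big\|\,.
\end{equation}
It counts, in operator norm, the terms of the cost whose light cones reach bond $v$. In the worst case it is of order $\min(L,\xi)$.

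\begin{theorem}\label{thm2}
For the one-dimensional Alternating Layered Ansatz, let $\gamma$ have variance $\sigma^2=\tau/L$, with any $\tau\in(0,1]$. Then every distribution $\mu$ of the angles satisfies
\begin{equation}\label{eq:thm2}
\frac1\xi\sum_{v=1}^{\xi}\avg{D_v}_\mu\le K\Big(1+\frac{\tau\,H(\mu|\gamma)}{\xi}\Big)\,.
\end{equation}
\end{theorem}

We show in the Methods that, along the dynamics of Theorem~\ref{thm1}, the right-hand side never exceeds $K/\kappa$. Thus the mean influence remains bounded throughout training, although the optimizer uses no information about the geometry of the circuit.

\subsection*{Ground states and quantum autoencoders}

For two standard applications, training comes close to the best cost attainable by any unitary.

\begin{corollary}\label{cor3}
Fix a universal block and an accuracy $\epsilon$. In each case below there is an $\ell$, independent of $n$, such that Corollary~\ref{cor2} holds for all $L\ge\ell$ with the stated benchmark in place of $C_\ell^*$.
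\begin{itemize}
\item[(i)] Let $\rho=\dya{\boldsymbol0}$, and let $O$ be any observable of the form~\eqref{eq:cost}. The benchmark is the smallest eigenvalue of $O$, and $\ell$ does not depend on $O$.
\item[(ii)] Let $\rho$ be a marginal of a translation-invariant ergodic state of the infinite chain, with entropy rate $s$ bits per site. Let $C=C'_{\rm L}$ be the local cost of an autoencoder~\cite{romero,cerezo} that keeps $k$ qubits per site, where $s<k<m/2$. For all sufficiently large $n$ the benchmark is $0$. Here $\ell$ may depend on the source.
\end{itemize}
\end{corollary}

Part (i) needs no gap and no translation invariance. In part (ii) the optimizer accesses the source only through gradient estimates.

\section*{DISCUSSION}

We have shown that, in one dimension, a local cost, weight decay and noise together suffice for global optimization to fixed accuracy, in a training time independent of the size and depth of the circuit. This answers, at fixed accuracy per site, the two questions of Ref.~\cite{cerezo} recalled in the Introduction. A feature that carries trainability to polynomial depth is a bounded relative entropy per site with respect to a small-angle initialization. A generic strategy with a guarantee is noisy descent with weight decay, which maintains this bound automatically.

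We emphasize the limits of the result. The constants are very large, and we have not optimized the exponents. A total running time of $\poly(n,1/\epsilon)$ for Corollary~\ref{cor3}(i) is not to be expected, because the ground-state energy problem for chains of sufficiently large local dimension is QMA-complete~\cite{agik}. A small constant value of $C_{\rm L}$ does not imply a small global cost. We also claim no quantum advantage. Ground-state energy densities of chains are classically computable to fixed accuracy, and the bounded influence in Theorem~\ref{thm2} fits the link between trainability and simulability discussed in Ref.~\cite{simulable}.

Several questions remain open. One is whether~\eqref{eq:main} holds at every time after $T_0$. Another is whether weight decay can be dropped at depth $O(\log n)$. A third is the case of two dimensions. In our proof, a light cone of width $r$ costs an entropy of order $r^2$, while an interval of that width has a budget of order $r$. On a square lattice the budget is also of order $r^2$, so that case appears to be critical.

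\section*{METHODS}

We first collect standard tools. We then prove Theorem~\ref{thm2}, in a stronger form that is needed for Theorem~\ref{thm1}.

\subsection*{Preliminaries}

From now on we use the coordinates $x=\thv/\sigma$, in which $\gamma$ is the standard Gaussian distribution. Gradients are taken with respect to $x$ unless indicated otherwise. The relative Fisher information is $I(\mu|\pi)=\avg{|\nabla\ln(d\mu/d\pi)|^2}_\mu$. We use the following facts. See Ref.~\cite{bgl} for (F1)--(F4), and Refs.~\cite{dalalyan,raginsky} for the use of (F5) in discretization.

\begin{itemize}
\item[(F1)] \emph{Entropy inequality.} For bounded $f$, we have $\avg f_\mu\le H(\mu|\nu)+\ln\avg{e^f}_\nu$.

\item[(F2)] \emph{Gaussian concentration.} If $f$ is $\Lambda$-Lipschitz in $x$, then $\avg{e^{f-\avg f_\gamma}}_\gamma\le e^{\Lambda^2/2}$.

\item[(F3)] \emph{Gaussian isoperimetry, with the coarea formula.} Let $\phi(t)=t(1-t)\sqrt{\ln(e/t)}$. There is a universal constant $K_0\ge1$ such that, in every dimension and for every smooth $f$,
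\[
\int_{\mathbb R}\phi\big(\gamma\{f>s\}\big)\,ds\le K_0\avg{|\nabla f|}_\gamma\,.
\]

\item[(F4)] \emph{Entropy dissipation.} Let $U$ be smooth and bounded, with bounded derivatives, and let $\pi\propto e^{-U}\gamma$. The distribution $\mu_t$ of the solution of $dx=-(x+\nabla U)dt+\sqrt2\,d\boldsymbol w$ has a smooth positive density for $t>0$, and
\[
H(\mu_t|\pi)+\int_0^tI(\mu_s|\pi)\,ds\le H(\mu_0|\pi)\,.
\]

\item[(F5)] \emph{Girsanov bound.} Consider two processes with the same initial distribution and with noise $\sqrt2\,d\boldsymbol w$. Let the first have an adapted drift $u_t$ and the second a Lipschitz drift $u'(x)$. The relative entropy of the first path distribution with respect to the second, up to time $T$, is at most $\frac14\int_0^T\mathbb E|u_t-u'(x_t)|^2dt$. The expectation refers to the first process.
\end{itemize}

We also note that a Pauli string $P$ on bond $v$ commutes with $O_j^{|j-v|-2}(a)$, since their supports are disjoint. Differentiating with respect to the angle $\theta$ of $P$ in round $a$ replaces $O_j(a)$ by $\frac i2[P,O_j(a)]$. Hence the extensive cost $E=\xi C\in[0,\xi]$ satisfies
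\begin{equation}\label{eq:deriv}
|\partial_\theta E|\le D_v\,,\qquad|\partial^2_\theta E|\le D_v
\end{equation}
for every angle $\theta$ on bond $v$.

\subsection*{Proof of Theorem~\ref{thm2}}

Let $q=2^{m/2}$ and $\Delta_{j,r}(a)=O_j^r(a)-O_j^{r-1}(a)$. Then $O_j(a)=\sum_{r\ge0}\Delta_{j,r}(a)$, and the terms with $r\ge\xi$ vanish. Define the event
\begin{equation}
A_{j,r}=\big\{\max_a\|\Delta_{j,r}(a)\|>q\,2^{-r}\big\}\,.
\end{equation}
It depends only on the angles on the bonds of the \emph{window} $[j-r,j+r]$. The first lemma is a variant of the Brownian Lieb--Robinson bound of Ref.~\cite{chen}, which likewise decomposes an operator according to how far it has spread. We give a direct proof of the form that we need.

\begin{lemma}\label{lem1}
There are $c>0$ and an integer $r_0$, depending only on $m$ and $\zeta$, such that $\gamma(A_{j,r})\le e^{-cr^2/\tau}$ for all $j$, all $r\ge r_0$ and all $\tau\in(0,1]$.
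\end{lemma}

\begin{proof}
Fix $j$ and omit it from the notation. Let $\|\cdot\|_2$ be the Hilbert--Schmidt norm, normalized so that $\|\openone\|_2=1$. Put $Q=4q$ and
\[
\Phi(a)=\Big(1+\sum_{k\ge1}Q^{2k}\|\Delta_k(a)\|_2^2\Big)^{1/2}.
\]
Then $\Phi(0)=1$. Since $\|\Delta_0\|_2\le1$, we also have $\sum_{k\ge0}Q^{2k}\|\Delta_k\|_2^2\le\Phi^2$.

Condition on the last $a$ rounds and evolve through one more round, marking the new quantities with primes. Let $\GC_k$ be conjugation by the gates of this round on bonds at distance $k$ from $j$. There are at most two such gates. The maps $\GC_k$ are commuting isometries, and $(O^k)'=\GC_0\cdots\GC_kO^k$. Moreover, $\GC_k$ fixes $O^{k-2}$. Therefore, for $k\ge1$,
\begin{equation}\label{eq:step}
\|\Delta_k'\|_2=\|O^k-\GC_k^{-1}O^{k-1}\|_2=\|\Delta_k+(1-\GC_k^{-1})\Delta_{k-1}\|_2\,.
\end{equation}

Conjugation by $e^{-i\theta P/2}$ has eigenvalues in $\{1,e^{\pm i\theta}\}$, with eigenspaces that do not depend on $\theta$. This has two consequences. First, $\GC_k^{-1}$ is $\sqrt2$-Lipschitz in its angles. By~\eqref{eq:step}, the ratio $X=\Phi'/\Phi$ is then a $\sqrt2Q$-Lipschitz function of the angles of the round. Second, $1-\mathbb E\,\GC_k^{-1}$ has norm at most $\sigma^2$. Expanding the square of~\eqref{eq:step} gives
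\[
\mathbb E\|\Delta'_k\|_2^2\le\|\Delta_k\|_2^2+2\sigma^2\|\Delta_k\|_2\|\Delta_{k-1}\|_2+2\sigma^2\|\Delta_{k-1}\|_2^2\,.
\]
Summing with the weights $Q^{2k}$ yields $\mathbb EX^2\le1+4Q^2\sigma^2$, and hence $\mathbb EX\le1+2Q^2\sigma^2$. For $p>0$, the inequality $X^p\le e^{p(X-1)}$ and (F2) give
\[
\mathbb EX^p\le e^{Q^2\sigma^2(2p+p^2)}\,.
\]

Thus $\Phi(a)^pe^{-aQ^2\sigma^2(2p+p^2)}$ is a nonnegative supermartingale. There are $\zeta L$ rounds. With $\omega=\zeta Q^2\tau$, the maximal inequality gives
\[
\gamma\{\max_a\Phi(a)>2^r\}\le2^{-pr}e^{\omega(2p+p^2)}\,.
\]
For $r\ge6\zeta Q^2\ge6\omega$ and $p=r/6\omega$, this is at most $e^{-r^2/36\omega}$. Finally, $\Delta_r$ acts on at most $2r+2$ sites, so $\|\Delta_r\|\le q^{r+1}\|\Delta_r\|_2\le q\,4^{-r}\Phi$. The lemma follows with $c=1/(36\zeta Q^2)$.
\end{proof}

We now pass from independent angles to arbitrary distributions. For an interval $B$ of bonds, write $x=(z,y)$, where $z$ contains the coordinates on $B$ and $y$ contains the others. Let $\gamma_B$ be the Gaussian distribution of $z$. Theorem~\ref{thm2} follows from parts (a) and (c) of the next lemma. Part (b) says that the influence stays under control when an interval is resampled.

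\begin{lemma}\label{lem2}
For $\tau\in(0,1]$ there are functions $\widehat R_v(x)\ge1$ with the following properties.
\begin{itemize}
\item[(a)] $D_v\le3\widehat R_v$.
\item[(b)] For every interval $B$, every $x=(z,y)$ and every $\lambda\ge1$,
\[
\lambda^{-1}\ln\avg{e^{\lambda D_v(\cdot,y)}}_{\gamma_B}\le K\big(\widehat R_v(x)+\lambda\tau\big)\,.
\]
\item[(c)] For every distribution $\mu$, we have $\sum_v\avg{\widehat R_v}_\mu\le K\big(\xi+\tau H(\mu|\gamma)\big)$.
\end{itemize}
\end{lemma}

\begin{proof}
Increase $r_0$ so that $r_0\ge4$, $2^{r_0}\ge4q$, and $(2r+1)^2\le e^{cr^2/4}$ for all $r\ge r_0$. Only radii $r\ge r_0$ are considered below.

Let $\widehat A_{j,r}$ be the set of $x$ with the following property: for some subinterval of the window $[j-r,j+r]$, resampling the angles on that subinterval from $\gamma$ makes $A_{j,r}$ occur with probability greater than $e^{-cr^2/2\tau}$. We allow the empty subinterval, so $A_{j,r}\subseteq\widehat A_{j,r}$. The event $\widehat A_{j,r}$ also depends only on the window. There are at most $(2r+1)^2$ subintervals, so Lemma~\ref{lem1} and Markov's inequality give
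\begin{equation}\label{eq:Ahat}
\gamma(\widehat A_{j,r})\le(2r+1)^2e^{-cr^2/2\tau}\le e^{-cr^2/4\tau}\,.
\end{equation}
Let $R_v$ be the largest $r$ such that $A_{j,r}$ occurs for some $j$ with $|j-v|\le r+1$. Put $R_v=r_0$ if there is no such $r$. Define $\widehat R_v\ge R_v$ in the same way from the events $\widehat A_{j,r}$.

(a) Each term of~\eqref{eq:D} is at most $1$. If $d=|j-v|\ge R_v+2$, then $A_{j,r}$ fails for all $r\ge d-1$, and the $j$-th term is at most $q\,2^{-(d-2)}$. Hence
\[
D_v\le2R_v+3+4q\,2^{-R_v}\le3R_v\le3\widehat R_v\,.
\]

(b) Let $r>\widehat R_v(x)$ and $|j-v|\le r+1$. Then $x\notin\widehat A_{j,r}$. The intersection of $B$ with the window is a subinterval, so after resampling $B$ the event $A_{j,r}$ has probability at most $e^{-cr^2/2\tau}$. Using $D_v\le3R_v$, we obtain
\[
\avg{e^{\lambda D_v(\cdot,y)}}_{\gamma_B}\le e^{3\lambda\widehat R_v(x)}+\sum_{r}(2r+3)e^{3\lambda r-cr^2/2\tau}\le e^{3\lambda\widehat R_v(x)}+Ke^{9\lambda^2\tau/c}\,.
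\]
The last step uses $3\lambda r-cr^2/4\tau\le9\lambda^2\tau/c$. Taking logarithms proves (b).

(c) List the pairs $(j,r)$ for which $\widehat A_{j,r}$ occurs, in order of decreasing $r$. Select a pair whenever its window is disjoint from the windows already selected. Suppose that $\widehat R_v=r>r_0$ is attained by $(j,r)$. The window of $(j,r)$ meets that of a selected pair $(j',r')$ with $r'\ge r$, and so $|v-j'|\le4r'$. It follows that
\[
\sum_v\widehat R_v\le r_0\xi+9\,\Sigma\,,\qquad\Sigma=\sum_{(j,r)\ {\rm selected}}r^2\,.
\]
Events with disjoint windows are independent under $\gamma$. Summing over all families of pairs with disjoint windows and using~\eqref{eq:Ahat}, we find
\[
\avg{e^{c\Sigma/8\tau}}_\gamma\le\prod_{j,r}\Big(1+e^{cr^2/8\tau}\gamma(\widehat A_{j,r})\Big)\le\exp\Big(\xi\sum_re^{-cr^2/8}\Big)\le e^{K\xi}\,.
\]
By (F1), $\avg\Sigma_\mu\le(8\tau/c)\big(H(\mu|\gamma)+K\xi\big)$, which proves (c).
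\end{proof}

\subsection*{Proof of Theorem~\ref{thm1}}

We will show that a distribution with small Fisher information is close to equilibrium on most short segments of the chain. The usual tool for this step is a logarithmic Sobolev inequality for a bounded perturbation of a Gaussian. In our case the worst-case size of the perturbation grows with $L$. The following lemma needs only averages, and it does not depend on the dimension.

\begin{lemma}\label{lem3}
There is a universal constant $K_1$ with the following property. Let $\gamma$ be a standard Gaussian distribution in any dimension. Let $U$ be smooth and bounded, let $\pi\propto e^{-U}\gamma$, and let $\nu$ have a smooth positive density. Suppose that, for some $M\ge1$ and $\epsilon\in(0,1]$,
\[
\avg{e^{2|U|}}_\gamma\le e^M\,,\qquad\avg{|\nabla U|}_\nu\le M\,,\qquad I(\nu|\pi)\le\eta:=e^{-K_1M^2/\epsilon^2}\,.
\]
Then $\nu\{d\nu/d\pi>4\}\le\epsilon$.
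\end{lemma}

\begin{proof}
Let $w=d\pi/d\gamma$. By Jensen's inequality, $\avg{e^{-U}}_\gamma$ lies between $e^{-M/2}$ and $e^{M/2}$. Hence $\avg{w^2}_\gamma\le e^{2M}$ and $\avg{1/w}_\gamma\le e^M$. Put $u=\sqrt{d\nu/d\pi}$ and $A=\{u>2\}$.

We first bound $\gamma(A)$. Markov's inequality gives $\pi\{u\le\sqrt2\}\ge\frac12$, and the Cauchy--Schwarz inequality then gives $\gamma\{u\le\sqrt2\}\ge\frac14e^{-2M}$. Since $I(\nu|\pi)=4\avg{|\nabla u|^2}_\pi$, we also have
\[
\avg{|\nabla u|}_\gamma\le\avg{|\nabla u|^2}_\pi^{1/2}\avg{1/w}_\gamma^{1/2}\le\tfrac12\sqrt\eta\,e^{M/2}\,.
\]
For $s\in[\sqrt2,2]$ we have $\phi(\gamma\{u>s\})\ge\frac14e^{-2M}\gamma(A)$. Thus (F3) yields $\gamma(A)\le4K_0e^{3M}\sqrt\eta$.

Next we show that $\nu$ cannot concentrate on so small a set. The density $p=d\nu/d\gamma$ satisfies $\nabla\ln p=\nabla\ln(d\nu/d\pi)-\nabla U$. Therefore
\[
\avg{|\nabla p|}_\gamma=\avg{|\nabla\ln p|}_\nu\le\sqrt\eta+M\le2M\,.
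\]
Let $s_0=\exp[(8K_0M/\epsilon)^2]$. For $s\ge s_0$ we have $\gamma\{p>s\}\le1/s_0\le\frac12$, and so $\phi(\gamma\{p>s\})\ge\frac12\sqrt{\ln s_0}\,\gamma\{p>s\}$. By (F3),
\[
\avg{(p-s_0)_+}_\gamma=\int_{s_0}^\infty\gamma\{p>s\}\,ds\le\frac{4K_0M}{\sqrt{\ln s_0}}=\frac\epsilon2\,.
\]
Hence $\nu(A)\le s_0\gamma(A)+\epsilon/2$, which is at most $\epsilon$ when $K_1$ is large enough.
\end{proof}

We now prove the theorem. Set
\begin{equation}\label{eq:params}
\beta=\frac1{\kappa^2\epsilon}\,,\qquad\tau=\sigma^2L=\frac{\kappa\epsilon}2\,,\qquad\lambda=\frac\beta\epsilon\,,\qquad b=\Big\lceil\frac1{\kappa\epsilon^2}\Big\rceil\,,\qquad\Lambda=\frac b{\kappa\epsilon}\,,\qquad M=4\sqrt\zeta\,\beta\Lambda\,,
\end{equation}
and let $\eta$ be as in Lemma~\ref{lem3}. Note that $\beta\tau=1/2\kappa$, that $\lambda\tau=1/(2\kappa\epsilon)$, and that $\lambda\ge2\beta$.

\medskip
\emph{Step 1: The entropy budget.} Since $\alpha=\beta\sigma^2\xi$, the dynamics~\eqref{eq:sde} reads $dx=-(x+\beta\nabla E)dt+\sqrt2\,d\boldsymbol w$. Its stationary distribution is $\pi\propto e^{-\beta E}\gamma$, and $H(\mu|\pi)$ equals $H(\mu|\gamma)+\beta\avg E_\mu$ up to an additive constant. The function $E$ is a trigonometric polynomial with values in $[0,\xi]$, so (F4) gives
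\begin{equation}\label{eq:budget}
H(\mu_t|\gamma)+\int_0^tI(\mu_s|\pi)\,ds\le2\beta\xi\qquad\text{for all }t\,.
\end{equation}
By Lemma~\ref{lem2}(c), it follows that
\begin{equation}\label{eq:meanR}
\sum_v\avg{\widehat R_v}_{\mu_t}\le K\xi/\kappa\qquad\text{for all }t\,.
\end{equation}
It also follows from~\eqref{eq:budget} that
\begin{equation}\label{eq:smallI}
I(\mu_t|\pi)\le\epsilon\eta\,\xi/b
\end{equation}
outside a set of times of measure at most $2\beta b/(\epsilon\eta)$. Since $M\le K(\kappa\epsilon)^{-4}$, this measure is bounded by~\eqref{eq:T0}. We fix a time $t>0$ at which~\eqref{eq:smallI} holds, write $\mu=\mu_t$, and prove~\eqref{eq:main} for $\mu$.

\medskip
\emph{Step 2: A comparison distribution.} Let $\thv^*$ minimize $J$. Since $J^*\le J(\boldsymbol0)\le1$, we have $L|\thv^*|^2\le\xi/\kappa$. For $s\in(0,1]$, let $\nu_s$ be the Gaussian distribution of angles with mean $\thv^*$ and variance $s\sigma^2$. Its relative entropy with respect to the centered Gaussian of the same variance is $L|\thv^*|^2/(2s\tau)$. Theorem~\ref{thm2}, applied with $s\tau$ in place of $\tau$, gives
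\begin{equation}\label{eq:meanDnu}
\sum_v\avg{D_v}_{\nu_s}\le K\xi/\kappa\,.
\end{equation}
Put $\nu=\nu_1$. Each bond carries at most $\zeta L$ angles. The heat equation and~\eqref{eq:deriv} therefore give
\[
\avg E_\nu-E(\thv^*)=\frac{\sigma^2}2\int_0^1\sum_\theta\avg{\partial_\theta^2E}_{\nu_s}\,ds\le\frac{\zeta\tau}{2}\cdot\frac{K\xi}\kappa\le K\epsilon\xi\,.
\]
Since $H(\nu|\gamma)/\beta=\kappa L|\thv^*|^2$, we conclude that
\begin{equation}\label{eq:compare}
\avg E_\nu+H(\nu|\gamma)/\beta\le\xi(J^*+K\epsilon)\,.
\end{equation}

\medskip
\emph{Step 3: Dividing the chain.} This division is used only in the analysis. By~\eqref{eq:meanR} and~\eqref{eq:meanDnu}, the sum of $\avg{\widehat R_v}_\mu+\avg{D_v}_\nu+\lambda\tau$ over all bonds is at most $K\xi/(\kappa\epsilon)$. Hence one of the $b$ residue classes modulo $b$ gives a set $\SC\subseteq\{1,\ldots,\xi\}$, possibly empty, with
\begin{equation}\label{eq:cuts}
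\sum_{v\in\SC}\big(\avg{\widehat R_v}_\mu+\avg{D_v}_\nu+\lambda\tau\big)\le K\epsilon\xi\,.
\end{equation}
Split $\{1,\ldots,\xi\}$ just after each element of $\SC$. This produces segments $B$ of at most $b$ bonds. For each segment, put $\partial B=\SC\cap\{\min B-1,\max B\}$ and $D_B=\sum_{v\in\partial B}D_v$.

Fix $B$, write $x=(z,y)$ as before, and let $d_j$ be the distance from $j$ to $\partial B$. Define
\[
E_B(z)=\sum_{j\in B}\Tr\big[\rho\,O_j^{d_j-2}(\zeta L)\big]\,,\qquad e_B(y)=\sum_{j\notin B}\Tr\big[\rho\,O_j^{d_j-2}(\zeta L)\big]\,.
\]
If $\partial B$ is empty, then $B$ is the whole chain and no gates are deleted. The windows in the first sum contain no bond outside $B$, and those in the second sum avoid $B$. This justifies the notation. We have $0\le E_B\le|B|$, and~\eqref{eq:D} implies
\begin{equation}\label{eq:split}
|E-E_B-e_B|\le D_B\,,\qquad\Big|E-\sum_BE_B\Big|\le\sum_{v\in\SC}D_v\,.
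\end{equation}

Let $F_B=-\beta^{-1}\ln\avg{e^{-\beta E_B}}_{\gamma_B}\in[0,|B|]$. The functions $E_B$ are independent under $\gamma$. Applying (F1) to $-\beta\sum_BE_B$, and then using~\eqref{eq:compare}--\eqref{eq:split}, we get
\begin{equation}\label{eq:sumF}
\sum_BF_B\le\sum_B\avg{E_B}_\nu+H(\nu|\gamma)/\beta\le\xi(J^*+K\epsilon)\,.
\end{equation}

\medskip
\emph{Step 4: Equilibrium on one segment.} Let $\pi_y$ and $\mu_y$ be the conditional distributions of $z$ given $y$ under $\pi$ and $\mu$. Define
\[
G_B(y)=\lambda^{-1}\ln\avg{e^{\lambda D_B(\cdot,y)}}_{\gamma_B}\ge0\,.
\]
The Cauchy--Schwarz inequality and Lemma~\ref{lem2}(b), applied with $2\lambda$, give $G_B(y)\le K\sum_{v\in\partial B}(\widehat R_v(x)+\lambda\tau)$. Each $v\in\SC$ lies in at most two of the sets $\partial B$. By~\eqref{eq:cuts},
\begin{equation}\label{eq:sumG}
\sum_B\avg{G_B}_\mu\le K\epsilon\xi\,.
\end{equation}
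Jensen's inequality also gives $\avg{e^{\lambda'D_B}}_{\gamma_B}\le e^{\lambda'G_B}$ for $0\le\lambda'\le\lambda$.

Put $U(z)=\beta\big(E(z,y)-e_B(y)\big)$. Then $\pi_y\propto e^{-U}\gamma_B$, and $|U-\beta E_B|\le\beta D_B$ by~\eqref{eq:split}. To bound the normalization, consider the probability distribution $\widetilde\pi=e^{\beta(F_B-E_B)}\gamma_B$. It has $H(\widetilde\pi|\gamma_B)\le\beta|B|$, so (F1) applied to $\lambda D_B$ gives $\avg{D_B}_{\widetilde\pi}\le\epsilon|B|+G_B$. By Jensen's inequality,
\[
\avg{e^{-U}}_{\gamma_B}\ge e^{-\beta F_B}\avg{e^{-\beta D_B}}_{\widetilde\pi}\ge e^{-\beta(F_B+\epsilon|B|+G_B)}\,.
\]
On the other hand, the integral of $e^{-U}$ over $\{E_B\ge s\}$ with respect to $\gamma_B$ is at most $e^{-\beta s+\beta G_B}$. Setting $s_B=F_B+\epsilon|B|+2G_B(y)$, we obtain $\pi_y\{E_B\ge s\}\le e^{-\beta(s-s_B)}$. Hence, for every $y$,
\begin{equation}\label{eq:tail}
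\avg{(E_B-s_B)_+}_{\pi_y}\le1/\beta\le\epsilon\,.
\end{equation}

\medskip
\emph{Step 5: Most segments are close to equilibrium.} Call $y$ \emph{good} for $B$ if
\[
Y_B(y):=G_B(y)+\sum_{v\in B}\avg{D_v}_{\mu_y}\le\Lambda\qquad\text{and}\qquad I(\mu_y|\pi_y)\le\eta\,.
\]
By~\eqref{eq:meanR} and~\eqref{eq:sumG}, we have $\sum_B\avg{Y_B}_\mu\le K\xi/\kappa$. Moreover, the gradient of $\ln(d\mu/d\pi)$ with respect to $z$ equals that of $\ln(d\mu_y/d\pi_y)$. Since the segments partition the coordinates, $\sum_B\avg{I(\mu_y|\pi_y)}_\mu=I(\mu|\pi)$. Markov's inequality and~\eqref{eq:smallI} now give
\begin{equation}\label{eq:bad}
b\sum_B\mu\{y\text{ is not good for }B\}\le\frac{Kb\,\xi}{\kappa\Lambda}+\frac{b\,I(\mu|\pi)}\eta\le K\epsilon\xi\,.
\end{equation}

Let $y$ be good. Since $|U|\le\beta(b+D_B)$ and $\lambda\ge2\beta$, we have
\[
\avg{e^{2|U|}}_{\gamma_B}\le e^{2\beta(b+G_B)}\le e^M\,.
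\]
By~\eqref{eq:deriv}, the gradient of $E$ in the coordinates $x$ of bond $v$ has norm at most $\sigma\sqrt{\zeta L}\,D_v\le\sqrt\zeta\,D_v$. Thus $\avg{|\nabla U|}_{\mu_y}\le\beta\sqrt\zeta\,\Lambda\le M$. Lemma~\ref{lem3} applies, and it shows that $d\mu_y/d\pi_y\le4$ outside a set of $\mu_y$-probability at most $\epsilon$. Together with~\eqref{eq:tail} and $E_B\le|B|$, this gives
\[
\avg{E_B}_{\mu_y}\le s_B+4\epsilon+\epsilon|B|\le F_B+6\epsilon|B|+2G_B(y)\,.
\]
When $y$ is not good we use $E_B\le b$. We average over $y$, sum over $B$, and use~\eqref{eq:sumF}, \eqref{eq:sumG} and~\eqref{eq:bad} to get
\[
\sum_B\avg{E_B}_\mu\le\xi(J^*+K\epsilon)\,.
\]
Finally, \eqref{eq:cuts}, \eqref{eq:split} and Lemma~\ref{lem2}(a) show that $\avg E_\mu$ exceeds the left-hand side by at most $K\epsilon\xi$. Dividing by $\xi$ proves Theorem~\ref{thm1}. \hfill$\square$

\medskip
Let us also justify the remark on uniform initial angles. With $\alpha=0$, a coordinate started at $x_0$ is Gaussian at time $t$, with mean $e^{-t}x_0$ and variance $1-e^{-2t}$. For $t\ge1$, its relative entropy with respect to the standard Gaussian is at most $e^{-2t}(1+x_0^2)$. Here $x_0^2\le10/\sigma^2$, and there are at most $\zeta L\xi$ coordinates. By convexity, the total relative entropy is at most $\xi$ once $t\ge K\ln(L/\kappa\epsilon)$.

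\subsection*{Proofs of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor1}]
Let $T=\lceil T_0/\epsilon\rceil$. By Theorem~\ref{thm1} and $C\le1$, the average of $\avg C_{\mu_t}$ over $t\in[0,T]$ is at most $J^*+K\epsilon$.

Below, $\mathsf P$ denotes polynomials in $n$, $L$ and $\beta$ of universal degree. The parameter-shift estimator is unbiased, and each of its components has modulus at most $1$ and variance at most $1/S$. All first and second derivatives of $C$ with respect to the angles have modulus at most $1$. Hence $C$ and the drift $-(x+\beta\nabla E)$ are $\mathsf P$-Lipschitz in $x$.

Interpolate the iterates $x^k=\thv^k/\sigma$ by the process $\bar x_t$ that has noise $\sqrt2\,d\boldsymbol w$ and the constant drift $-(x^k+\beta\sigma\xi\,\boldsymbol g^k)$ on $[k\delta,(k+1)\delta)$. For $\delta\le1$, unrolling~\eqref{eq:sgd} writes $x^k$ as a centered Gaussian vector with variance at most $2$ per coordinate, plus a vector of norm at most $\beta\sigma\xi\sqrt N$. Thus $\mathbb E|x^k|^2\le\mathsf P$, and $\mathbb E|\bar x_t-x^k|^2\le\mathsf P\delta$ on the $k$-th interval. The mean squared difference between the interpolated drift and the exact drift at $\bar x_t$ is therefore at most $\mathsf P(\delta+1/S)$.

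By (F5) and Pinsker's inequality, for $t\le T$ in the $k$-th interval,
\[
\big|\mathbb E\,C(\thv^k)-\avg C_{\mu_t}\big|\le\mathsf P\sqrt\delta+\sqrt{\mathsf PT(\delta+1/S)}\,.
\]
Choosing $S=1/\delta=\lceil\mathsf PT/\epsilon^2\rceil$, with a large enough $\mathsf P$, makes this at most $\epsilon$. We run $T/\delta$ iterations, which use $2NST/\delta$ circuit runs in total, and output $\thv^k$ for a uniformly chosen $0\le k<T/\delta$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor2}]
Take an optimal $\ell$-layer circuit with angles in $[-\pi,\pi]$. It has $\zeta\ell$ rounds. If $L<2\zeta\ell$, pad it with layers of zero angles. Otherwise put $k=\lfloor L/2\zeta\ell\rfloor\ge L/4\zeta\ell$, and assign $2k$ consecutive layers to each round. Of these, $k$ have the parity of that round. In each of them, apply the rotations of that round with their angles divided by $k$, and set all other angles to zero. In both cases we obtain the same unitary, with $L|\thv|^2\le4\pi^2\zeta^2\ell^2\xi$. Hence $J^*\le C_\ell^*+K\kappa\ell^2=C^*_\ell+K\epsilon$.
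\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor3}]
Given $w\ge2$, divide the sites into intervals with lengths between $w$ and $2w$. If the chain has fewer than $w$ sites, use a single interval. For a universal block, products of the available rotations within an interval are dense in the special unitary group of that interval. By compactness, there is an $\ell$, depending only on $w$, $\epsilon$ and the block, such that $\ell$ layers approximate any unitary on each interval, up to a phase, within $\epsilon$ in operator norm. The intervals are treated in parallel, with zero angles on the bonds between them. Each $O_j$ meets at most two intervals, so the approximation changes the cost by at most $4\epsilon$. It remains to choose the unitaries.

(i) Take $w=\lceil1/\epsilon\rceil$, and prepare on each interval a ground state of the terms contained in it. Since $O_j\ge0$, the sum of these ground-state energies is at most $\xi$ times the smallest eigenvalue of $O$. At most $\epsilon\xi$ terms connect different intervals, and each contributes at most $1$.

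(ii) The quantum Shannon--McMillan theorem~\cite{bkss} implies that, for an ergodic source with $s<k$ and all sufficiently large $w'$, the marginal on $w'$ sites has weight at least $1-\epsilon$ on a subspace of dimension at most $2^{kw'}$. Choose $w$ so that this holds for all $w'\ge w$, and assume that the chain has at least $w$ sites. On each interval, map this subspace into the span of the states whose trash qubits are all $\ket0$. Then $C'_{\rm L}\le\epsilon$.

In both cases $C^*_\ell$ exceeds the benchmark by at most $5\epsilon$.
\end{proof}

\subsection*{Proof of Proposition~\ref{prop1}}

Let $f_{\boldsymbol z}=|\bra{\boldsymbol0}V(\thv)\ket{\boldsymbol z}|^2$. Then $\sum_{\boldsymbol z}f_{\boldsymbol z}=1$, and $|\partial_\theta f_{\boldsymbol z}|^2\le f_{\boldsymbol z}$ for every angle. The process with $\alpha=0$ has distribution $\gamma$ at all times and does not depend on $\boldsymbol z$. Its mean fidelity is therefore $2^{-n}$. By (F5), its relative entropy with respect to the training process for the input $\boldsymbol z$, up to time $t$, is at most
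\[
\frac{\alpha^2t}{4\sigma^2}\sum_\theta\avg{|\partial_\theta f_{\boldsymbol z}|^2}_\gamma\le\frac{\alpha^2tN}{4\sigma^2}\avg{f_{\boldsymbol z}}_\gamma\,.
\]
Pinsker's inequality, followed by Jensen's inequality for the average over $\boldsymbol z$, shows that the two mean fidelities differ by at most $(\alpha/\sigma)\sqrt{Nt\,2^{-n}}$. \hfill$\square$

\begin{thebibliography}{99}

\bibitem{mcclean} J. R. McClean, S. Boixo, V. N. Smelyanskiy, R. Babbush, and H. Neven, Barren plateaus in quantum neural network training landscapes, Nat. Commun. \textbf{9}, 4812 (2018).

\bibitem{cerezo} M. Cerezo, A. Sone, T. Volkoff, L. Cincio, and P. J. Coles, Cost function dependent barren plateaus in shallow parametrized quantum circuits, Nat. Commun. \textbf{12}, 1791 (2021), arXiv:2001.00550.

\bibitem{anschuetz} E. R. Anschuetz and B. T. Kiani, Quantum variational algorithms are swamped with traps, Nat. Commun. \textbf{13}, 7760 (2022), arXiv:2205.05786.

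\bibitem{huang} H.-Y. Huang, Y. Liu, M. Broughton, I. Kim, A. Anshu, Z. Landau, and J. R. McClean, Learning shallow quantum circuits, arXiv:2401.10095.

\bibitem{zhangmps} H.-K. Zhang, C. Zhu, S. Liu, S.-X. Zhang, and T. Xiang, Absence of poor local minima in matrix product states, arXiv:2606.09988.

\bibitem{bittel} L. Bittel and M. Kliesch, Training variational quantum algorithms is NP-hard, Phys. Rev. Lett. \textbf{127}, 120502 (2021).

\bibitem{zhanggauss} K. Zhang, L. Liu, M.-H. Hsieh, and D. Tao, Escaping from the barren plateau via Gaussian initializations in deep variational quantum circuits, NeurIPS (2022).

\bibitem{park} C.-Y. Park and N. Killoran, Hamiltonian variational ansatz without barren plateaus, Quantum \textbf{8}, 1239 (2024).

\bibitem{you} X. You, S. Chakrabarti, and X. Wu, A convergence theory for over-parameterized variational quantum eigensolvers, arXiv:2205.12481.

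\bibitem{wiedmann} M. Wiedmann, D. Burgarth, G. Dirr, T. Schulte-Herbr\"uggen, E. Malvetti, and C. Arenz, On the convergence of the variational quantum eigensolver and quantum optimal control, arXiv:2509.05295.

\bibitem{sakos} I. Sakos, A. Varvitsiotis, G. Korpas, and W. Lin, Global optimization for parametrized quantum circuits, arXiv:2603.21757.

\bibitem{girardi} F. Girardi and G. De Palma, Trained quantum neural networks are Gaussian processes, arXiv:2402.08726.

\bibitem{nguyen} T. Nguyen and M. Kieferov\'a, Theoretical guarantees of variational quantum algorithm with guiding states, arXiv:2510.06764.

\bibitem{raginsky} M. Raginsky, A. Rakhlin, and M. Telgarsky, Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis, COLT (2017).

\bibitem{holley} R. Holley, Free energy in a Markovian model of a lattice spin system, Commun. Math. Phys. \textbf{23}, 87 (1971).

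\bibitem{holleystroock} R. Holley and D. Stroock, Diffusions on an infinite dimensional torus, J. Funct. Anal. \textbf{42}, 29 (1981).

\bibitem{liu} K. Liu, S. Mohanty, P. Raghavendra, A. Rajaraman, and D. X. Wu, Locally stationary distributions: a framework for analyzing slow-mixing Markov chains, FOCS (2024).

\bibitem{tsipory} M. Tsipory, O. Gaash, I. Harel, N. Srebro, and D. Soudry, Global convergence in deep networks via the second law of thermodynamics, arXiv:2610.24775.

\bibitem{lr} E. H. Lieb and D. W. Robinson, The finite group velocity of quantum spin systems, Commun. Math. Phys. \textbf{28}, 251 (1972).

\bibitem{chen} C.-F. Chen, Concentration of OTOC and Lieb-Robinson velocity in random Hamiltonians, arXiv:2103.09186.

\bibitem{romero} J. Romero, J. P. Olson, and A. Aspuru-Guzik, Quantum autoencoders for efficient compression of quantum data, Quantum Sci. Technol. \textbf{2}, 045001 (2017).

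\bibitem{agik} D. Aharonov, D. Gottesman, S. Irani, and J. Kempe, The power of quantum systems on a line, Commun. Math. Phys. \textbf{287}, 41 (2009).

\bibitem{simulable} M. Cerezo \emph{et al.}, Does provable absence of barren plateaus imply classical simulability?, arXiv:2312.09121.

\bibitem{bgl} D. Bakry, I. Gentil, and M. Ledoux, \emph{Analysis and Geometry of Markov Diffusion Operators} (Springer, 2014).

\bibitem{dalalyan} A. S. Dalalyan, Theoretical guarantees for approximate sampling from smooth and log-concave densities, J. R. Stat. Soc. B \textbf{79}, 651 (2017).

\bibitem{bkss} I. Bjelakovi\'c, T. Kr\"uger, R. Siegmund-Schultze, and A. Szko\l a, The Shannon-McMillan theorem for ergodic quantum lattice systems, Invent. Math. \textbf{155}, 203 (2004).

\end{thebibliography}

\end{document}
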